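# Near-Optimal Size-Constrained $k$-Submodular Maximization: Fully Dynamic Total Size and Large Individual Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone $k$-submodular maximization under a total size constraint and under individual size constraints. Threshold greedy algorithms attain ratios $1/2-\varepsilon$ and $1/3-\varepsilon$ for these problems with near-linearly many function evaluations. For a total size constraint, we show that a $(1/2-\varepsilon)$-approximation can be maintained while items are inserted and deleted. For fixed $\varepsilon$, the expected amortized number of evaluations per update is $k\cdot\mathrm{polylog}(n)$, provided that the updates are fixed in advance and deleted items may still be queried. For individual size constraints in which every budget is at least $b\ge5$, we give a randomized algorithm with expected ratio $1/2-2/b-\varepsilon$ that uses $\mathcal O(kn\varepsilon^{-2}\log(kn))$ evaluations, for any number of types. For small $\varepsilon$, this exceeds $1/3$ once $b\ge13$. As $b$ grows it approaches $1/2$, the best possible constant when $k$ is unbounded. Small individual budgets remain open.

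## 1 INTRODUCTION

Many selection problems ask both which items to use and what role each should play. A location receives one of $k$ kinds of sensor, or an influencer promotes one of $k$ topics. When the utility has diminishing returns, it is modeled by a monotone $k$-submodular function.

Ohsaka and Yoshida [2015] studied two ways to limit a solution. A *total size* (TS) constraint bounds the number of chosen items, and *individual size* (IS) constraints give each type its own budget. Their greedy algorithms have ratios $1/2$ and $1/3$. Nie et al. [2023] matched both ratios up to $\varepsilon$, deterministically and with near-linearly many evaluations. Two situations call for more.

**Changing ground sets:** Users join and leave a network, and locations become unavailable. Rerunning an algorithm costs about $kn$ evaluations per change. For $k=1$, polylogarithmic update cost is known. Those algorithms rely on the fact that one well-chosen threshold gives ratio $1/2$. For $k\ge2$, accepting an optimal item with the wrong type blocks its right type, and the same analysis gives only $1/3$.

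**Many types with separate budgets:** A platform may serve many advertisers, each with a quota of seed users. The greedy guarantee stays at $1/3$ however large the quotas are. Rounding a fractional solution is the natural remedy, but a union bound over the types needs budgets that grow with $k$. Moreover, a type overflows when its competing items have not taken other types, which is when its marginal gains are largest. A small overflow probability therefore does not by itself imply a small loss.

### 1.1 OUR CONTRIBUTIONS

We prove one theorem for each constraint; see Table 1.

First, we give a fully dynamic $(1/2-\varepsilon)$-approximation for a TS constraint with budget $B$ (Theorem 3). The guarantee holds after every update. If the updates are fixed in advance, the expected amortized number of evaluations is $\mathcal O_\varepsilon(k\log^4(2B)\log^2 n)$, where evaluations may involve deleted items. The hidden constant is exponential in $\mathrm{poly}(1/\varepsilon)$. To our knowledge, this is the first dynamic algorithm for $k$-submodular maximization. The main step shows that, in any arrival order, some schedule of $\mathcal O_\varepsilon(1)$ thresholds recovers the offline ratio.

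Second, for IS constraints with smallest budget $b\ge5$, we obtain expected ratio $1/2-2/b-\varepsilon$ with near-linearly many evaluations (Theorem 7). The loss $2/b$ depends on neither $k$ nor $n$. Unlike threshold greedy, this algorithm is randomized and evaluates some solutions that exceed the budgets.

We do not determine the optimal IS ratio for small budgets, such as $B_1=\dots=B_k=1$.

**Table 1:** Selected results for monotone objectives. Dynamic costs are expected amortized costs for an update sequence fixed in advance.

| Reference | Setting | Approximation | Evaluations |
|---|---|---|---|
| Ohsaka and Yoshida [2015] | TS | $1/2$ | $\mathcal O(knB)$ |
| Nie et al. [2023] | TS | $1/2-\varepsilon$ | $\mathcal O(kn\varepsilon^{-1}\log(B/\varepsilon))$ |
| Lattanzi et al. [2020], Banihashem et al. [2023] | dynamic TS, $k=1$ | $1/2-\varepsilon$ | polylogarithmic per update |
| **Theorem 3** | dynamic TS, any $k$ | $1/2-\varepsilon$ | $\mathcal O_\varepsilon(k\log^4(2B)\log^2n)$ per update |
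| Ohsaka and Yoshida [2015] | IS, $B=\sum_iB_i$ | $1/3$ | $\mathcal O(knB)$ |
| Nie et al. [2023] | IS | $1/3-\varepsilon$ | $\mathcal O(kn\varepsilon^{-1}\log(B/\varepsilon))$ |
| **Theorem 7** | IS, all $B_i\ge b\ge5$ | $1/2-2/b-\varepsilon$ in expectation | $\mathcal O(kn\varepsilon^{-2}\log(kn))$ |

### 1.2 RELATED WORKS

**Unconstrained:** Ward and Živný [2016] and Iwata et al. [2016] analyze their algorithms by gradually turning an optimal solution into the output. Both of our proofs build on this idea. Iwata et al. obtain ratio $k/(2k-1)$ and show that beating $(k+1)/(2k)$ by a constant takes exponentially many evaluations. Chen [2026] proves that $k/(2k-1)$ is the exact threshold. These lower bounds apply to both size constraints, by setting the budgets to $n$.

**Size Constraints:** Zhu et al. [2024] extend the ratio $1/3$ to fairness constraints. In one pass, Nguyen and Thai [2020] obtain about $1/3$ for TS, while Ene and Nguyen [2022] and Spaeh et al. [2023] obtain constants below $1/3$ for IS. If the objective extends to a monotone submodular function on all item-type pairs, IS is a two-matroid problem, and the results of Lee et al. [2010] and Inamdar [2027] apply. We assume no such extension.

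**Dynamic Algorithms:** For $k=1$, Lattanzi et al. [2020], Monemizadeh [2020] and Banihashem et al. [2023] maintain ratio $1/2-\varepsilon$. Chen and Peng [2022] show that ratio $1/2+\varepsilon$ requires polynomially many evaluations per update. Their bound carries over to every $k$, since an objective may ignore the types. We borrow levels and lazy deletions from these algorithms, and the simulation of a streaming algorithm from Dütting et al. [2023].

**Other Constraints:** Huang et al. [2021] develop a multilinear extension for $k$-submodular functions and reach $1/2-\varepsilon$ under a knapsack constraint. For $k=1$, Hajiaghayi et al. [2026] reach $1/2-\varepsilon$ under a knapsack constraint in one pass, also with a large dependence on $\varepsilon$.

## 2 PROBLEM STATEMENT

Let $V$ be a set of $n\ge2$ items and $[k]$ the set of types. A *solution* is a set of pairs $(e,i)\in V\times[k]$ in which no item occurs twice. We write $U_i(S)$ for the items of type $i$ in $S$. When $S\cup Q$ is a solution, put $f(Q|S)=f(S\cup Q)-f(S)$.

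Throughout, $f$ is monotone and $k$-submodular with $f(\emptyset)=0$. That is,
$$f(a|S)\ge f(a|S')\ge0$$
whenever $S\subseteq S'$ are solutions and the item of the pair $a$ does not occur in $S'$. Let $m(e)=\max_i f(\{(e,i)\})$.

**Lemma 1.** *Let $S$ and $R$ be solutions on disjoint sets of items, and let $Q\subseteq R$ be ordered. For $a\in Q$ put $w(a)=f(a\,|\,S\cup Q_{<a})$. Then $w(Q)=f(Q|S)$, and every $D\subseteq Q$ satisfies*
$$f(S\cup R)-f(S\cup(R\setminus D))\le w(D)\le f(D|S).$$

*Proof.* Add the pairs of $D$ in order, once to $S\cup(R\setminus D)$ and once to $S$. When $a$ is added, the current set contains $S\cup Q_{<a}$ in the first case and is contained in it in the second. □

**Problem 1 (dynamic total size).** A budget $B\le n$ is given. The set of *active* items is initially empty, and each update inserts or deletes one item. After each update, provide a solution $S$ on active items, with $|S|\le B$, that maximizes $f(S)$.

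**Problem 2 (individual size).** Given positive integers $B_1,\dots,B_k$, maximize $f(S)$ over solutions with $|U_i(S)|\le B_i$ for all $i$.

In both problems, $\mathrm{OPT}$ is the (current) optimal value.

**Remark 2.** We measure run-time by the number of evaluations of $f$. In Problem 1, the updates are independent of the algorithm's random choices, and $f$ may be evaluated on any items inserted so far, including deleted ones. In both problems, evaluated solutions need not respect the budgets.

## 3 THRESHOLD SCHEDULES - DYNAMIC TOTAL SIZE

In this section $1/\varepsilon$ is an integer that is at least $10$. We first describe a deterministic procedure that is fed items one at a time. We then maintain a suitable feeding order under updates.

Let $Z>0$ be a guess for $\mathrm{OPT}$, and set
$$\delta=\varepsilon^5,\qquad h=\lceil\delta B\rceil,\qquad P=3/\delta,\qquad \tau_j=(1+\varepsilon)^j\,\varepsilon Z/B .$$
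Let $J$ be the least integer with $(1+\varepsilon)^J\ge\varepsilon^{-6}$. A *schedule* is a sequence of $P$ thresholds from $\{\tau_0,\dots,\tau_J\}$, not necessarily monotone. Algorithm 1 keeps one *run* for each of the $M=(J+1)^P$ schedules. A run starts in phase 1 with the empty solution and is *finished* once phase $P$ ends.

> **Algorithm 1** Feed$(e)$
>
> **for** each unfinished run, with solution $S$ and current threshold $\tau$ **do**
> 1. Let $i$ maximize $g=f((e,i)|S)$. If $g<\tau$, go to the next run.
> 2. Add $(e,i)$ to $S$ and record its gain $g$.
> 3. If the current phase has now accepted $h$ pairs or gained at least $\delta Z$, end it and move to the next threshold of the schedule.

The *weight* of an unfed item is the largest gain that any run would record if it were fed now, or $0$ if no run would accept it. Its *charge* is its weight at the moment it is fed. Feeding an item of weight $0$ changes nothing. As long as no phase ends, weights cannot increase.

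Following Badanidiyuru et al. [2014], we use geometrically spaced guesses. There is a separate *copy* of the structure for each integer power of two $Z$. It handles the items with $\tau_0\le m(e)\le Z$ and is created when first needed. Each item belongs to at most $\Gamma=\lceil\log_2(B/\varepsilon)\rceil+1$ copies.

A copy has levels $L,L-1,\dots,0$, where $L=\lceil\log_2n\rceil$. Each level stores a list of fed items, initially empty, and the state of all runs after that list. Level $L$ starts from the initial state, and each other level continues from the level above. Put $N_\ell=2^{\ell+1}$.

> **Algorithm 2** Build$(\ell)$
>
> Empty the list of level $\ell$ and return to its starting state. Let $X$ be the active items of the copy that are in no higher list. Whenever an item is fed, move it from $X$ to the list.
>
> **while** $|X|>N_\ell/4$ **do** the following *sweep*, abandoning it as soon as a phase of any run ends:
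> 1. **for** $u=Z,Z/2,\dots,Z/2^{\Gamma-1}$ **do** the following *round*:
>    - Give each item of $X$ with weight in $[u,2u)$ an independent exponential clock of rate 1.
>    - In clock order, examine those whose clock is at most $\theta_u=16M\Gamma Z/(uN_\ell)$. Feed each one whose weight is still at least $u$.
> 2. Feed every item of $X$ of weight $0$.

Define
$$K=64M\Gamma^2(MP+1),\qquad W_\ell=\max\Big\{1,\Big\lfloor\frac{\varepsilon N_\ell}{4K(L+1)}\Big\rfloor\Big\}.$$
After an update to a copy, level $\ell$ is *due* if either

- the number of updates to this copy is a multiple of $W_\ell$, or
- the inactive items in its list have total charge above $\varepsilon Z/(L+1)$.

We build the highest due level and then all lower levels, in decreasing order. A deleted item stays in its list until that level is rebuilt. If it is reinserted before then, it counts as active again.

Each run proposes its $B$ active pairs of largest recorded gain, or all its active pairs if there are fewer. The output is the proposal with the largest total recorded gain over all runs and copies.

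**Theorem 3.** *For Problem 1 in the model of Remark 2, the output after every update is feasible and has value at least $(1/2-11\varepsilon)\mathrm{OPT}$. The expected amortized number of evaluations per update is*
$$2^{\mathcal O(\varepsilon^{-5}\log(1/\varepsilon))}\;k\log^4(2B)\log^2n .$$

Rescaling $\varepsilon$ gives ratio $1/2-\varepsilon$. The proof uses one lemma for each algorithm.

**Lemma 4.** *Feed any sequence of distinct items with $m(e)\le Z$ to Algorithm 1. Let $O$ be a solution on these items with $|O|\le B$ and $f(O)\le Z$. Then some run contains a set of at most $B$ pairs whose recorded gains sum to at least $f(O)/2-4\varepsilon Z$.*

*Proof.* We choose a schedule one phase at a time, knowing $O$ and the whole sequence. Let $S$ be the solution of its run. We keep a set $R\subseteq O$ of pairs whose items have not been fed, initially $R=O$. A pair leaves $R$ when its item is fed, and we may also *discard* it earlier. Consider the potential
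$$\Omega=f(S\cup R)+f(S).$$
It starts at $f(O)$ and equals $2f(S)$ once $R$ is empty.

Removing $o$ from $R$ lowers $\Omega$ by at most $f(o|S)$. If its item is rejected at threshold $\tau$, this is less than $\tau$. An acceptance with gain $g\ge\tau$ raises $\Omega$ by at least $g$. If the accepted item has a pair $o\in R$, then $f(o|S)\le g$, because the run chooses the best type. Hence, if a stretch of the sequence at threshold $\tau$ accepts $p$ pairs and feeds $q$ items of $R$, then
$$\Delta\Omega\ge\tau(p-q).\tag{1}$$

**Case 1: $\delta B\le1$.** Here $h=1$, $\tau_J\ge Z$ and $P\ge B$. We match marginal gains one at a time, as Huang et al. [2022] do for $k=1$.

While $R\ne\emptyset$, discard the pair $o\in R$ whose item comes first. If $f(o|S)<\tau_0$, this costs less than $\tau_0$, and we start no phase. Otherwise, run a phase with the largest threshold $\tau_j\le f(o|S)$, so that $f(o|S)\le(1+\varepsilon)\tau_j$. The phase accepts an item no later than that of $o$, so it feeds no item of $R$. If its gain is $g$, the discard and the phase together change $\Omega$ by at least $-\varepsilon g$.

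At the end, $|S|\le B$ and $2f(S)\ge f(O)-\varepsilon f(S)-\varepsilon Z$. This gives $f(S)\ge f(O)/2-\varepsilon Z$.

**Case 2: $\delta B>1$.** Put $H=\varepsilon^3B$, so that $h\le2\delta B\le H/2$. Let $J'$ be least with $\tau_{J'}\ge Z/(\varepsilon B)$. Then $J'\le\min\{J,\varepsilon^{-2}\}$. Keep counters $c_0,\dots,c_{J'-1}$, initially zero. We add phases until the sequence is exhausted or a phase ends with $f(S)\ge Z/2$.

For $0\le j\le J'$, let *trial $j$* be the next phase as it would run with threshold $\tau_j$, possibly cut short by the end of the sequence. Suppose it accepts $p_j$ pairs and feeds $q_j$ items of $R$, and put $d_j=p_j-q_j$.

- **(a)** If $d_0\le0$, use $\tau_0$.
- **(b)** Otherwise, if $d_{J'}>0$, use $\tau_{J'}$.

If neither rule applies, fix $j<J'$ with $d_j>0\ge d_{j+1}$.

- **(c)** If $q_{j+1}>H$, discard $d_j$ pairs as described below, and use $\tau_j$.
- **(d)** Suppose $q_{j+1}\le H$. If $c_j\le0$, use $\tau_j$ and add $d_j$ to $c_j$. If $c_j>0$, use $\tau_{j+1}$ and add $d_{j+1}$ to $c_j$.

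By (1), the phases of rule (a) lower $\Omega$ by at most $\tau_0B=\varepsilon Z$ in total, and those of rule (b) do not lower it.

*Rule (c).* Let $Q$ consist of the pairs of $R$ whose items are fed in trial $j+1$ before its last item, but are not fed in trial $j$. Since $q_j\le h-1$,
$$|Q|\ge q_{j+1}-h>H/2\ge h\ge d_j .$$
Before its last item, trial $j+1$ gains less than $\delta Z$. Apply (1) to that stretch with $Q$ in place of $R$. This gives
$$f(Q|S)\le2\delta Z+\tau_{j+1}|Q|\le(1+5\varepsilon)\tau_j|Q|,$$
where we used $2\delta Z/|Q|\le4\delta Z/H=4\varepsilon\tau_0$.

Order $Q$ and discard its $d_j$ pairs with the smallest values $w(a)$ in Lemma 1. This costs at most $(1+5\varepsilon)\tau_jd_j$ and does not change $q_j$. By (1), the net change of $\Omega$ is at least $-5\varepsilon\tau_jd_j$. The loss is therefore at most $5\varepsilon$ times the gain of the phase.

*Rule (d).* We always have $-H\le c_j\le h$. Let $A_j$ be the sum of the positive increments of $c_j$. By (1), the phases that use counter $j$ change $\Omega$ by at least
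$$\tau_jA_j-\tau_{j+1}(A_j-c_j)\ge-\varepsilon\tau_jA_j-\tau_{j+1}H .$$
Here $\tau_jA_j$ is at most the gain of those phases. Also,
$$H\sum_{j<J'}\tau_{j+1}\le H\,\frac{(1+\varepsilon)^2Z}{\varepsilon^2B}\le2\varepsilon Z .$$

*Value.* If we stop with $f(S)<Z/2$, the sequence is exhausted and $R=\emptyset$. The bounds above then give $2f(S)\ge f(O)-3\varepsilon Z-5\varepsilon f(S)$. Under either stopping condition, therefore,
$$f(S)\ge f(O)/2-3\varepsilon Z.\tag{2}$$

*Size.* Under rules (a) and (c), no more pairs are accepted than leave $R$. Under rule (d), the total excess is $\sum_jc_j\le J'h$. Since $f(S)<Z/2$ before the last phase, rule (b) accepts at most $\varepsilon B/2+h$ pairs in total. Thus
$$|S|\le B+(J'+1)h+\varepsilon B/2\le(1+\varepsilon)B.$$

Every phase but the last accepts $h$ pairs or gains at least $\delta Z$. So there are at most $(1+\varepsilon)/\delta+1/(2\delta)+1\le P$ phases, and our choices are a prefix of some schedule. The $B$ largest recorded gains in $S$ sum to at least $f(S)/(1+\varepsilon)$. With (2), this proves the lemma. □

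**Lemma 5.** *Suppose Build$(\ell)$ starts with $|X|\le N_\ell$. Conditioned on everything before the call, it makes $\mathcal O(M^2P\Gamma kN_\ell)$ evaluations in expectation, and each item receives expected charge at most $KZ/N_\ell$. An item that is not fed has charge zero.*

*Proof.* Fix a round with parameter $u$. Each item fed in it adds at least $u$ to the current phase of some run. No phase ends before the last such item, so the round feeds at most $M\delta Z/u+1\le2MZ/u$ items.

Call an item with a clock *live* while its clock has not rung, its weight is at least $u$, and the sweep has not been abandoned. The number of live items never increases, and items are fed at a rate equal to that number. Hence the expected number of live items at time $\theta_u$ is at most
$$\frac{2MZ/u}{\theta_u}=\frac{N_\ell}{8\Gamma}.$$

Suppose the sweep completes, and take an item that is neither fed in a round nor live at the end of one. By induction, its weight is below $2u$ at the start of round $u$ and below $u$ at its end. The last round has $u\le\tau_0$, so the item ends with weight $0$ and is fed in step 2.

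By Markov's inequality, a sweep completes and leaves $|X|>N_\ell/4$ with probability at most $1/2$. Every other sweep ends a phase or ends the loop, which can happen at most $MP+1$ times. The expected number of sweeps is therefore at most $2(MP+1)$.

A sweep makes $\mathcal O(\Gamma MkN_\ell)$ evaluations. In round $u$, a given item is fed with probability at most $\theta_u$, and its charge is then below $2u$. Its expected charge per sweep is thus at most $32M\Gamma^2Z/N_\ell$. Both bounds hold given the history before the sweep, so we may multiply them by the expected number of sweeps. □

*Proof of Theorem 3.* We first check the hypothesis of Lemma 5. It holds at level $L$ because $n\le N_L$. For $\ell\ge1$, a build of level $\ell$ leaves at most $N_\ell/4$ items. Until the next such build, the lists of levels $\ell$ and above do not change, and at most $W_\ell-1\le N_\ell/4$ items are inserted. So level $\ell-1$ always starts with at most $N_\ell/2=N_{\ell-1}$ items.

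**Run-time:** Consider a copy that receives $T$ updates. Let $\beta_\ell$ be the expected number of builds of level $\ell$, with $\beta_{L+1}=0$.

After a build of level $\ell$, at most $W_\ell-1$ updates precede the next multiple of $W_\ell$, and these updates are fixed in advance. By Lemma 5, the items they delete have expected total charge at most $\varepsilon Z/(4(L+1))$. So the level becomes due because of these charges with probability at most $1/4$. It follows that
$$\beta_\ell\le\beta_{\ell+1}+T/W_\ell+\beta_\ell/4 .$$
Since $W_\ell\ge\varepsilon N_\ell/(8K(L+1))$, we get
$$N_\ell\beta_\ell\le\tfrac23N_{\ell+1}\beta_{\ell+1}+\tfrac{32}{3}K(L+1)T/\varepsilon .$$
By downward induction, $N_\ell\beta_\ell\le32K(L+1)T/\varepsilon$.

Lemma 5 now bounds the expected cost of the copy by $\mathcal O(M^2P\Gamma kKL^2T/\varepsilon)$. An update takes $k$ evaluations to find $m(e)$ and reaches at most $\Gamma$ copies. Selecting the output takes none. The amortized cost is thus $\mathcal O(M^4P^2\Gamma^4L^2k/\varepsilon)$, which gives the stated bound.

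**Approximation guarantee:** Assume $\mathrm{OPT}>0$ and take the copy with $\mathrm{OPT}\le Z<2\,\mathrm{OPT}$. Every active item has $m(e)\le Z$. Dropping the items with $m(e)<\tau_0$ from an optimal solution leaves a solution $O$ on active items of this copy, with $f(O)\ge\mathrm{OPT}-\varepsilon Z$.

Level $0$ is built after every update to the copy, and it leaves no item because $N_0/4<1$. So the concatenated lists contain every active item of the copy, and no item twice. Apply Lemma 4 to this sequence.

After the update is processed, the inactive items in all lists have total charge at most $\varepsilon Z$. Some proposal therefore has total recorded gain at least
$$\frac{\mathrm{OPT}-\varepsilon Z}{2}-4\varepsilon Z-\varepsilon Z\ge\Big(\frac12-11\varepsilon\Big)\mathrm{OPT}.$$
By Lemma 1, the value of any proposal is at least its total recorded gain. □

**Remark 6.** Without deletions, we can feed each item on arrival and drop every copy whose $Z$ is below the largest $m(e)$ seen. Lemma 4 then gives a deterministic one-pass $(1/2-\mathcal O(\varepsilon))$-approximation for TS. It stores $\mathcal O_\varepsilon(B\log(2B))$ pairs and makes $\mathcal O_\varepsilon(k\log(2B))$ evaluations per item.

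## 4 FIRST-COME ROUNDING - INDIVIDUAL SIZE

We now turn to Problem 2, with $b=\min_iB_i\ge5$ and $0<\varepsilon<1/2$. Let
$$\mathcal P=\Big\{y\ge0:\ \sum_iy_{e,i}\le1\ \ \forall e,\quad\sum_ey_{e,i}\le B_i\ \ \forall i\Big\}.$$

A *sample* from $y\in\mathcal P$ is drawn as follows, with all choices independent. Each item $e$ receives a uniform time in $[0,1]$. It receives type $i$ with probability $y_{e,i}$, and no type with the remaining probability. Let $A_t$ be the set of resulting pairs with time at most $t$, and let $A_t^{-e}$ omit item $e$.

The procedure Round$(y)$ draws a sample and keeps the first $B_i$ pairs of each type $i$. Its output is always feasible. For $a=(e,i)$, define
$$g_a(t)=\mathbb E f(a|A_t^{-e}),\qquad\gamma(t)=\sum_ay_ag_a(t).$$

The algorithm weights marginal gains by time. For $x\in[0,1)$ and $t=2x/(1+x)$, set
$$\alpha(x)=1-\tfrac12(2-t)^2(te^{1-t})^b,$$
$$C(x)=\frac1{1-x}\int_x^1\alpha(u)(1-u)\,du,\qquad c(x)=\alpha(x)-\frac{C(x)}{1-x}.$$

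Marginal gains may have very different scales, so we make several versions of each pair, each with its own cap on the gain. Let $m^*=\max_em(e)$, which we may assume is positive. The caps are $\mathcal K=\{m^*/2^j:0\le j\le\lceil\log_2n\rceil\}$, and we put $\Lambda=nk|\mathcal K|$.

For a vector $z=(z_{a,\kappa})\ge0$ indexed by pairs and caps, let $y(z)_a=\sum_\kappa z_{a,\kappa}$. Let $\mathcal Z=\{z\ge0:y(z)\in\mathcal P\}$. It contains the vector $z^0$ with all entries $1/\Lambda$. Finally, let
$$D(z,z')=\sum_{a,\kappa}\kappa\Big(z_{a,\kappa}\ln\frac{z_{a,\kappa}}{z'_{a,\kappa}}-z_{a,\kappa}+z'_{a,\kappa}\Big).$$

> **Algorithm 3** First-Come Rounding-IS
>
> **for** $r=1,\dots,T$, where $T=\lceil2(3\ln\Lambda+1)/\varepsilon^2\rceil$, **do**
> 1. Let $z^r$ maximize $\varepsilon\langle z,v^1+\dots+v^{r-1}\rangle-D(z,z^0)$ over $\mathcal Z$.
> 2. Let $S^r=\text{Round}(y(z^r))$.
> 3. Draw a uniform $t\in[0,1)$ and a fresh sample from $y(z^r)$.
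> 4. For every pair $a=(e,i)$ and cap $\kappa$, set $v^r_{a,\kappa}=c(t)\min\{\kappa,f(a|A_t^{-e})\}$.
>
> **Return** the best of $S^1,\dots,S^T$.

Step 1 is an explicit convex program and makes no evaluation of $f$.

**Theorem 7.** *Suppose every budget in Problem 2 is at least $b\ge5$. Algorithm 3 makes $\mathcal O(kn\varepsilon^{-2}\log(kn))$ evaluations and returns a feasible solution of expected value at least $(1/2-2/b-\varepsilon)\mathrm{OPT}$.*

The first lemma handles the correlation between overflow and marginal gains. The exponential tilt used in a Chernoff bound keeps the items independent, and it harms marginal gains no more than moving to an earlier time does.

**Lemma 8.** *For every $y\in\mathcal P$, we have $\mathbb E f(\mathrm{Round}(y))\ge\int_0^1\alpha(x)\gamma(x)\,dx$.*

*Proof.* Order the sampled pairs by time and apply Lemma 1 to those that are kept. For $a=(e,i)$, let $N_a(t)$ count the pairs of type $i$ in $A_t^{-e}$. Then
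$$\mathbb E f(\mathrm{Round}(y))\ge\sum_ay_a\int_0^1\mathbb E\big[f(a|A_t^{-e})\,\mathbf 1\{N_a(t)<B_i\}\big]dt.\tag{3}$$

Fix $a$ and $t\in(0,1)$. We have $\mathbf 1\{N_a(t)\ge B_i\}\le t^{B_i}t^{-N_a(t)}$. Reweight the law of $A_t^{-e}$ by $t^{-N_a(t)}$. The normalizing constant is
$$\prod_{e'\ne e}\big(1+(1-t)y_{e',i}\big)\le\exp((1-t)B_i).$$
Under the new law the items remain independent. Item $e'$ is present with type $i$, or with a type $j\ne i$, with respective probabilities
$$\frac{y_{e',i}}{1+(1-t)y_{e',i}}\qquad\text{and}\qquad\frac{t\,y_{e',j}}{1+(1-t)y_{e',i}}.$$
Each is at least $x=t/(2-t)$ times the corresponding coordinate of $y$. So a set drawn from the new law can be coupled to contain a copy of $A_x^{-e}$. By diminishing returns,
$$\mathbb E\big[f(a|A_t^{-e})\,\mathbf 1\{N_a(t)\ge B_i\}\big]\le(te^{1-t})^{B_i}g_a(x)\le(te^{1-t})^bg_a(x).$$

The right side of (3) is therefore at least
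$$\int_0^1\gamma(t)\,dt-\int_0^1(te^{1-t})^b\,\gamma\Big(\frac t{2-t}\Big)dt.$$
Substituting $x=t/(2-t)$, with $dt=\frac12(2-t)^2dx$, in the second integral proves the lemma. □

Fix an ordered optimal solution $O$ and put $w(o)=f(o|O_{<o})$. Write $e(o)$ for the item of $o$.

**Lemma 9.** *For every $y\in\mathcal P$ and $t\in[0,1)$,*
$$\sum_{o\in O}\mathbb E\min\{w(o),f(o|A_t^{-e(o)})\}\ \ge\ \mathrm{OPT}-\int_0^t\frac{\gamma(x)}{1-x}\,dx.$$

*Proof.* For a solution $A$ and a set $Q\subseteq O$ that shares no item with $A$, define
$$\Psi(A,Q)=w(Q)+\min_{Q'\subseteq Q}\big(f(Q'|A)-w(Q')\big).$$
Taking the union and intersection of two minimizers shows that $\Psi(A,\cdot)$ is submodular. Since $\Psi(A,\emptyset)=0$, it follows that
$$\sum_{o\in Q}\big(\Psi(A,Q)-\Psi(A,Q\setminus\{o\})\big)\le\Psi(A,Q)\le\sum_{o\in Q}\min\{w(o),f(o|A)\}.\tag{4}$$
If the item of $a$ occurs in neither $A$ nor $Q$, monotonicity of $f$ gives
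$$\Psi(A\cup\{a\},Q)\ge\Psi(A,Q)-f(a|A).\tag{5}$$

Let $O_t$ be the pairs of $O$ whose items have time greater than $t$, and put $\psi(t)=\mathbb E\Psi(A_t,O_t)$. This is a polynomial in $t$. By Lemma 1, $\psi(0)=\mathrm{OPT}$.

Given the history up to $t$, each remaining item arrives at rate $1/(1-t)$. When it arrives, first remove its pair from $O_t$, if it has one, and then add its sampled pair to $A_t$, if it has one. By the left inequality in (4), removals lower $\psi$ at rate at most $\psi(t)/(1-t)$. By (5), additions lower it at rate at most $\gamma(t)$. Hence
$$\frac{d}{dt}\,\frac{\psi(t)}{1-t}\ge-\frac{\gamma(t)}{1-t}.$$

Each $o$ lies in $O_t$ with probability $1-t$, independently of $A_t^{-e(o)}$. By the right inequality in (4), $\psi(t)/(1-t)$ is at most the left side of the lemma. Integrating finishes the proof. □

*Proof of Theorem 7.* **Run-time:** Finding $m^*$ takes $kn$ evaluations. Each iteration takes at most $n(k+1)+1$, and $T=\mathcal O(\varepsilon^{-2}\log(kn))$.

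**Approximation guarantee:** We first check the weights. With $t=2x/(1+x)$ and $s=1-t$,
$$1-\alpha(x)\le\tfrac12\exp(2s-bs^2/2)\le\tfrac12e^{2/b}<\tfrac34,$$
because $b\ge5$. So $1/4\le\alpha\le1$.

The function $1-\alpha$ is log-concave in $t$ and equals $1/2$ at $t=1$. For $u\ge x$ we therefore have $\alpha(u)\le\max\{\alpha(x),1/2\}\le2\alpha(x)$. This gives $C(x)/(1-x)\le\alpha(x)$, and hence $0\le c\le1$.

Differentiation gives $C'=-c$, and $C(x)\to0$ as $x\to1$. Thus $C(x)=\int_x^1c$. Changing variables and using $2-t\ge t$,
$$C(0)=\frac12-\int_0^1(te^{1-t})^b\,\frac{2(1-t)}{2-t}\,dt\ \ge\ \frac12-2\int_0^1(te^{1-t})^b\,\frac{1-t}{t}\,dt=\frac12-\frac2b.\tag{6}$$

Next we bound the regret of step 1. Let $\Phi_r$ be its optimal value in iteration $r$, defined also for $r=T+1$. Then $\Phi_1=0$. The maximizer $z^r$ has positive entries, and first-order optimality shows that the objective at any $z\in\mathcal Z$ is at most $\Phi_r-D(z,z^r)$. Therefore
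$$\Phi_{r+1}-\Phi_r\le\max_{z\ge0}\big(\varepsilon\langle z,v^r\rangle-D(z,z^r)\big)=\sum_{a,\kappa}\kappa z^r_{a,\kappa}\big(e^{\varepsilon v^r_{a,\kappa}/\kappa}-1\big)\le\varepsilon(1+\varepsilon)\langle z^r,v^r\rangle,$$
where we used $0\le v^r_{a,\kappa}\le\kappa$. Summing over $r$, every $z^*\in\mathcal Z$ satisfies
$$\sum_r\langle z^*,v^r\rangle\le(1+\varepsilon)\sum_r\langle z^r,v^r\rangle+D(z^*,z^0)/\varepsilon.\tag{7}$$

For $o\in O$, let $\kappa_o$ be the smallest cap that is at least $w(o)$. Take $z^*$ to be the indicator vector of $\{(o,\kappa_o):o\in O\}$. Since $\kappa_o\le2w(o)+m^*/n$ and $m^*\le\mathrm{OPT}$, we have $\sum_o\kappa_o\le3\,\mathrm{OPT}$. Consequently,
$$D(z^*,z^0)\le(3\ln\Lambda+1)\mathrm{OPT}\le\varepsilon^2T\,\mathrm{OPT}/2.$$

Condition on the history before iteration $r$, and let $\gamma_r$ be the function $\gamma$ for $y(z^r)$. Ignoring the caps gives
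$$\mathbb E\langle z^r,v^r\rangle\le\int_0^1c(x)\gamma_r(x)\,dx.$$
Multiplying Lemma 9 by $c(t)\ge0$ and integrating gives
$$\mathbb E\langle z^*,v^r\rangle\ge C(0)\,\mathrm{OPT}-\int_0^1\frac{C(x)}{1-x}\gamma_r(x)\,dx.$$

Insert both bounds into (7) and use $c(x)+C(x)/(1-x)=\alpha(x)$. With Lemma 8, we obtain
$$\Big(C(0)-\frac\varepsilon2\Big)\mathrm{OPT}\le\frac{1+\varepsilon}{T}\sum_r\mathbb E\int_0^1\alpha(x)\gamma_r(x)\,dx\le(1+\varepsilon)\,\mathbb E\max_rf(S^r).$$
Since $C(0)\le1/2$, the expected value of the output is at least $(C(0)-\varepsilon)\mathrm{OPT}$. The theorem follows from (6). □

Weighting marginal gains over subsampling rates comes from the non-oblivious local search of Filmus and Ward [2014]. Inequality (7) is the standard analysis of follow-the-regularized-leader [Shalev-Shwartz, 2012], applied to a weighted entropy. Soma [2019] used no-regret methods for online $k$-submodular maximization.

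The loss is of order $1/b$ even though the load of a type fluctuates by a fraction of order $1/\sqrt b$. Overflow is concentrated in the last $1/\sqrt b$ of the time interval, and there it enters $C(0)$ with the small factor $1-x$.

## 5 CONCLUSION

Under a total size constraint, ratio $1/2-\varepsilon$ can be maintained through a fixed sequence of insertions and deletions at an expected amortized cost of $\mathcal O_\varepsilon(k\,\mathrm{polylog}\,n)$ evaluations. Under individual size constraints, the same ratio is attainable in expectation with near-linearly many evaluations once every budget is $\Omega(1/\varepsilon)$.

The main open question is whether $1/2-\varepsilon$ is attainable for arbitrary individual budgets when $k$ is part of the input. Our dynamic algorithm is also not practical as stated, and a polynomial dependence on $1/\varepsilon$ would be valuable.

## References

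A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

K. Banihashem, L. Biabani, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Dynamic constrained submodular optimization with polylogarithmic update time. In *ICML*, 2023.

S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.

X. Chen and B. Peng. On the complexity of dynamic submodular maximization. In *STOC*, 2022.

P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, and M. Zadimoghaddam. Fully dynamic submodular maximization over matroids. In *ICML*, 2023.

A. Ene and H. Nguyen. Streaming algorithm for monotone $k$-submodular maximization with cardinality constraints. In *ICML*, 2022.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

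M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 2022.

L. Huang, B. Wang, and H. Zhou. On optimal approximations for $k$-submodular maximization via multilinear extension. arXiv:2107.07103, 2021.

T. Inamdar. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921, 2027.

S. Iwata, S. Tanigawa, and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, 2016.

S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, and M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. In *NeurIPS*, 2020.

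J. Lee, M. Sviridenko, and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research*, 2010.

M. Monemizadeh. Dynamic submodular maximization. In *NeurIPS*, 2020.

L. Nguyen and M. T. Thai. Streaming $k$-submodular maximization under noise subject to size constraint. In *ICML*, 2020.

G. Nie, Y. Zhu, Y. Y. Nadew, S. Basu, A. Pavan, and C. J. Quinn. Size-constrained $k$-submodular maximization in near-linear time. In *UAI*, 2023.

N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. In *NeurIPS*, 2015.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

T. Soma. No-regret algorithms for online $k$-submodular maximization. In *AISTATS*, 2019.

F. Spaeh, A. Ene, and H. L. Nguyen. Online and streaming algorithms for constrained $k$-submodular maximization. arXiv:2305.16013, 2023.

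J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 2016.

Y. Zhu, S. Basu, and A. Pavan. Fairness in monotone $k$-submodular maximization: Algorithms and applications. arXiv:2411.05318, 2024.
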